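# CONVERGENCE OF COLUMN GENERATION WITH EQUALITY CONSTRAINTS: A PROOF BY ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, elementary proof is given of Greenberg's Dual Convergence Theorem. For continuous data on a compact set satisfying his Extended Slater Condition, the multipliers produced by standard column generation have a limit point, and every limit point solves the Lagrangian dual. One inequality yields both assertions, from any feasible initial set of columns. It also yields convergence of the objective values and an error bound for approximate pricing.

Keywords: Column generation, Lagrange multipliers, Semi-infinite programming, Cutting planes.

## INTRODUCTION

The subject of this note is the convergence of column generation for semi-infinite linear programs, which is the linear programming form of the Generalized Lagrange Multiplier method (see Brooks and Geoffrion (1)). Nemhauser and Widhelm (9) proved convergence for inequality constraints under Slater's condition, in the absence of a duality gap. Greenberg (5) allowed both equalities and gaps. His proof has three stages: it invokes the semi-infinite duality theory of Charnes, Cooper and Kortanek (2), confines the multipliers to a box, and applies Zangwill's (10) cutting-plane theorem.

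Short arguments for the optimality of limit points are well known. They go back to Cheney and Goldstein (3) and Kelley (6), and Magnanti, Shapiro and Wagner (7) established this half of the theorem for column generation without convexity. The closest argument to ours is a standard one for exchange methods, in which a new column is compared with a nearby old one; see Flinth, de Gournay and Weiss (4, Theorem 3.1 and Lemma 3.5). In the proofs known to us, however, the existence of a limit point is assumed or secured separately. For example, (4) obtains it from a sufficiently rich initial set of columns or a strongly convex dual objective.

Our observation is that the comparison of columns needs no prior bound on the multipliers, because it supplies one. Its error is linear in the multiplier, with a coefficient tending to zero, while the dual objective grows at least linearly with a fixed positive coefficient. Boundedness and optimality are therefore read from the same line. The proof uses no duality theorem, cutting-plane theorem or convexity argument, and the Slater points need never appear among the columns.

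## PROGRAM DESCRIPTION

We use the setting of (5). Let $S\subset R^n$ be nonempty and compact, let $f:S\to R$ and $g:S\to R^m$ be continuous, and let each of $\rho_1,\dots,\rho_m$ be one of the relations $\le$, $=$, $\ge$. The *column* of a point $x$ in $S$ is the vector $(f(x),g(x))$.

A *mixed strategy* is a probability distribution $w$ on $S$ with finite support. Writing $E_w$ for expectation, the semi-infinite program is

$$\text{Maximize } E_w(f):\quad E_w(g_i)\ \rho_i\ 0 \ \text{ for } i=1,\dots,m.$$

Multipliers range over the closed set

$$Y=\{y\in R^m:\ y_i\ge 0 \text{ if } \rho_i \text{ is } \le,\ \text{ and } y_i\le 0 \text{ if } \rho_i \text{ is } \ge\}.$$

Put

$$L(x,y)=f(x)-y\,g(x),\qquad L^*(y)=\max_{x\in S}L(x,y),\qquad z^*=\inf_{y\in Y}L^*(y).$$

Since $g$ is bounded, $L^*$ is Lipschitz continuous.

Column generation starts from any finite set $S_0\subset S$ that supports a feasible mixed strategy. Iteration $k=0,1,\dots$ solves the program restricted to $S_k$. This gives a strategy $w^k$ and an optimal solution $(z^k,y^k)$ of the finite dual,

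$$\text{Minimize } z:\quad y\in Y \ \text{ and }\ z\ge L(x,y) \text{ for all } x\in S_k.$$

The pricing step then finds $x^k$ in $S$ with $L(x^k,y^k)=L^*(y^k)$. If this value equals $z^k$, the procedure stops. Otherwise $S_{k+1}=S_k\cup\{x^k\}$. All ties may be broken arbitrarily.

For every $y$ in $Y$ the pair $(L^*(y),y)$ is feasible in the finite dual. Also, $x^j$ belongs to $S_k$ when $j<k$. Hence

$$z^k\le z^*\le L^*(y^k),\qquad\text{and}\qquad L(x^j,y^k)\le z^k\ \text{ for } j<k. \tag{A}$$

In particular, $z^*$ is finite, and if the procedure stops, its last multiplier is optimal. Only infinite runs remain to be considered.

## MAIN RESULTS

Greenberg's hypothesis, with its three cases merged, reads as follows.

**EXTENDED SLATER CONDITION:** For each $i$,

- if $\rho_i$ is $\le$ or $=$, some $u^i$ in $S$ has $g_i(u^i)<0$ and $g_l(u^i)\ \rho_l\ 0$ for all $l\ne i$;
- if $\rho_i$ is $\ge$ or $=$, some $v^i$ in $S$ has $g_i(v^i)>0$ and $g_l(v^i)\ \rho_l\ 0$ for all $l\ne i$.

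Assume this condition. Let $c>0$ be the least of the numbers $|g_i(u^i)|$ and $|g_i(v^i)|$, let $a=\min_S f$, and write $\|y\|=\max_i|y_i|$. We need two simple facts.

The first is the usual Slater estimate, which also underlies the bounds in (5):

$$a+c\|y\|\le L^*(y)\quad\text{for all } y\in Y. \tag{B}$$

This is clear for $y=0$. Otherwise choose $i$ with $|y_i|=\|y\|$, and take $x=u^i$ if $y_i>0$, or $x=v^i$ if $y_i<0$. The sign restrictions defining $Y$ ensure that this point is available and that $y_lg_l(x)\le0$ for $l\ne i$. As $y_ig_i(x)\le-c\|y\|$, we get $L(x,y)\ge a+c\|y\|$.

The second concerns the distance from the column of $x^k$ to the nearest one generated before it. For $k\ge1$, let

$$\delta_k=\min_{j<k}\Big\{|f(x^k)-f(x^j)|+\sum_i|g_i(x^k)-g_i(x^j)|\Big\}.$$

Then $\delta_k\to0$. Indeed, for any $\delta>0$, the columns with $\delta_k\ge\delta$ are pairwise at least $\delta$ apart. They lie in a bounded subset of $R^{m+1}$, so there are finitely many of them.

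Now let $j$ attain the minimum defining $\delta_k$. Replacing $x^k$ by $x^j$ changes $L(\cdot\,,y^k)$ by at most $\delta_k(1+\|y^k\|)$. The value at $x^k$ is $L^*(y^k)$, and by (A) the value at $x^j$ is at most $z^k$. Together with (B), this gives the inequality of the title:

$$\boxed{\,a+c\|y^k\|\ \le\ L^*(y^k)\ \le\ z^k+\delta_k\,(1+\|y^k\|).\,} \tag{C}$$

For all large $k$ we have $\delta_k\le c/2$. Since $z^k\le z^*$, the two ends of (C) then give

$$1+\|y^k\|\le M,\qquad\text{where } M=2+2(z^*-a)/c.$$

Thus $\{y^k\}$ is bounded and has a limit point. The right half of (C) now gives $L^*(y^k)-z^k\le M\delta_k\to0$, so by (A) both $z^k$ and $L^*(y^k)$ tend to $z^*$. As $Y$ is closed and $L^*$ is continuous, every limit point $y$ lies in $Y$ and has $L^*(y)=z^*$.

This completes the proof of the following theorem, in which (i) and (ii) contain the two assertions of (5).

**DUAL CONVERGENCE THEOREM:** *Let $f$ and $g$ be continuous on the nonempty compact set $S$, and let the Extended Slater Condition hold. Then column generation either stops at a minimizer of $L^*$ over $Y$, or produces an infinite sequence such that*

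*(i) $\{y^k\}$ is bounded, and so has a limit point;*

*(ii) each limit point of $\{y^k\}$ is a minimizer of $L^*$ over $Y$;*

*(iii) both $z^k$ and $L^*(y^k)$ converge to $z^*$.*

The bound $M$ was obtained only for large $k$, and no bound depending on the problem data alone can cover every iterate. For example, take $S=[-1,1]$, $f(x)=x^{1/3}$ and the single constraint $g(x)=x=0$. The Extended Slater Condition holds. With $S_0=\{-t,t\}$ and $0<t\le1$, the finite dual minimizes $|t^{1/3}-yt|$. Hence $y^0=t^{-2/3}$, which can be arbitrarily large.

A box containing the optimal multipliers therefore need not contain the generated ones, and an argument based on such a box must impose it or take a further step. Inequality (C) requires neither. If one does impose a box containing an optimal multiplier, (A) still holds and the proof is unchanged. The same is true if one discards columns whose dual constraints are implied by those retained.

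The proof also bounds the number of iterations. Given $\varepsilon>0$, partition the range of $(f,g)$ into $N$ sets of $\ell_1$-diameter at most $\min\{c/2,\varepsilon/M\}$. Unless the column of $x^k$ is the first generated in its set, (C) gives $L^*(y^k)-z^k\le\varepsilon$. So this difference exceeds $\varepsilon$ in at most $N$ iterations. Mutapcic and Boyd (8) use a similar packing count, applied to iterates in a bounded region.

We turn to the primal sequence. For any feasible mixed strategy $w$ and any $y$ in $Y$,

$$E_w(f)\le E_w(f)-y\,E_w(g)\le L^*(y),$$

so $E_w(f)\le z^*$. Finite linear programming duality, together with (iii), gives $E_{w^k}(f)=z^k\to z^*$. Thus equality of the primal and dual values, the starting point in (5), is here a consequence.

Suppose a subsequence of $\{w^k\}$ converges pointwise to a mixed strategy $w$. Along it, the mass outside the finite support of $w$ tends to zero. The expectations of the bounded functions $f$ and $g$ therefore converge to $E_w(f)$ and $E_w(g)$. Under weak convergence of distributions the same holds by definition. In either case $w$ is feasible and has value $z^*$, which establishes the

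**PRIMAL CONVERGENCE THEOREM:** *In an infinite run under the same hypotheses, $E_{w^k}(f)$ converges to the value of the semi-infinite program, and this value is $z^*$. Any mixed strategy that is a pointwise or weak limit of a subsequence of $\{w^k\}$ is optimal.*

## STABILITY

Greenberg also discusses approximate maximization of the Lagrangian, and the same inequality handles it. Suppose pricing guarantees only

$$L(x^k,y^k)\ge L^*(y^k)-\varepsilon_k,$$

where the errors $\varepsilon_k\ge0$ are bounded. The proofs of (A), (B) and $\delta_k\to0$ made no use of the pricing rule, so (C) becomes

$$a+c\|y^k\|\le L^*(y^k)\le z^k+\varepsilon_k+\delta_k(1+\|y^k\|).$$

When $\delta_k\le c/2$, the two ends give $1+\|y^k\|\le M+2\varepsilon_k/c$. The multipliers are again bounded, and the last term on the right tends to zero. Using (A) and the continuity of $L^*$, we obtain the

**APPROXIMATE PRICING THEOREM:** *Assume the hypotheses of the Dual Convergence Theorem. Consider an infinite run with bounded pricing errors $\varepsilon_k$, and let $\varepsilon=\limsup\varepsilon_k$. Then $\{y^k\}$ is bounded,*

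$$\limsup_{k\to\infty}\,\big(L^*(y^k)-z^k\big)\le\varepsilon,$$

*and every limit point $y$ lies in $Y$ and satisfies $L^*(y)\le z^*+\varepsilon$. In particular, (i)–(iii) hold whenever $\varepsilon_k\to0$.*
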